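# A Short Proof for Sleeping Experts in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit capacity maximization with $n$ wireless links and $k$ channels whose availability changes at random from round to round. Dams, Hoefer, and Kesselheim proved that no-ordering-regret learning converges to an $O(C)$-approximation in every $C$-independent conflict graph. Their proof uses a pair of linear programs of exponential size and a concentration bound for every link and every subset of channels. We derive the theorem from an exact formula for the regret, one exchange of summations, and a Chernoff bound for a single random variable. The constants are explicit, and the number of rounds needed for concentration no longer depends on $k$.

## 1 Introduction

A device that borrows licensed spectrum may use a channel only while the license holder leaves it idle. Its options therefore change over time, and it competes for them with devices it knows nothing about. Regret learning is an attractive way to organize access in such a network, because every device can run it on its own.

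Dams, Hoefer, and Kesselheim [5] model this scenario as a repeated game. In every round, each of $n$ links sees a random subset of $k$ channels and either transmits on one of them or stays silent. A link has small *ordering regret* if it does almost as well as the best fixed preference list over its actions. The main theorem of [5] says that, with high probability, no-ordering-regret learning reaches an $O(C)$-approximation of the optimal capacity after a number of rounds polynomial in $n$ and linear in $k$. Here $C$ is a parameter of the interference model. It is constant, for example, in the SINR model with uniform power [2].

In this paper, we give a short proof of this theorem. The best preference list sorts the actions by their average utility. For every outcome of the availabilities, it thus picks an action at least as good as the one assigned by an optimal schedule. This lets us compare with the optimum directly.

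### 1.1 Contribution and Related Work

The proof in [5] first relates attempts to successes. It then shows that $n2^k$ empirical availability frequencies are concentrated, splits the channels of each link by a congestion threshold, and bounds how often a lightly congested channel is available. These bounds are assembled into a dual solution of a linear program with a constraint for every link and every set of channels. The same LP technique is used for jamming in [4].

Our proof in Section 3 needs none of these steps. It consists of the identity (2) and two short lemmas. It covers the whole model of [5], including arbitrary correlation among the channels of a link. The number of rounds needed for concentration drops from $O((\ln n+k)/p_{\min})$ to $O(\ln n/p_{\min})$, where $p_{\min}$ is the smallest positive availability probability.

As in [5], the total convergence time also depends on how fast the algorithms reduce their regret. For this, [5] quotes a bound in expectation, and we add the standard step that yields high probability. Our regret threshold is the value $\frac1{4n}$ of [5] whenever the expected optimum is at least $\frac12$. For smaller optima it shrinks proportionally, and Section 4 shows that this correction is necessary.

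Several of our ingredients are known. The utility function is due to Andrews and Dinitz [1], and its use for regret learning to Dinitz [6]. The exchange of summations that charges failures to interfering links is taken from the single-channel analysis of Ásgeirsson and Mitra [2]. Inequality (3) below is a smoothness inequality in the sense of Roughgarden [11], and comparing with the optimum of a freshly drawn instance is common in Bayesian games [8, 13].

Closest to our argument is the work of Hoefer, Kesselheim, and Kodric [9], who apply smoothness to wireless transmission in their Appendix A. Their two main theorems concern learners that ignore availabilities. They assume independence across channels and build on composition of mechanisms and the correlation gap. We need neither tool, and we do not construct randomized deviations.

Ordering regret for stochastic availabilities was studied by Kanade et al. [10], and the sorted list as best ordering is familiar from that setting. Our contribution is to observe that this fact and smoothness together replace the analysis of [5], and that one scalar estimate then suffices for the finite-time guarantee.

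## 2 Formal Description

### 2.1 General Problem Statement

There is a set $V$ of $n\ge2$ links and a set $K$ of $k$ channels. An *action* is a channel or the symbol $0$, which stands for silence. In time slot $t$, link $v$ sees a random set $A_v^{(t)}\subseteq K\cup\{0\}$, which always contains $0$, and picks an action $a_v^{(t)}\in A_v^{(t)}$. These sets are independent across links and slots. The distribution for each link is arbitrary but does not change over time. We write $A=(A_v)_{v\in V}$ for a fresh draw of all sets.

Let $p_{\min}$ be the smallest positive value of $\Pr[\kappa\in A_v]$ over $v\in V$ and $\kappa\in K$. This agrees with the parameter of [5]. If there is no positive value, the optimum is $0$ and there is nothing to prove.

Interference is described by a *conflict graph* with weights $b_w(v)\ge0$, where $b_v(v)=0$. If $L$ is the set of links transmitting on a channel, then $v\in L$ succeeds exactly when $\sum_{w\in L}b_w(v)\le1$. The set $L$ is *feasible* if all its members succeed. Singletons are feasible, and so are subsets of feasible sets.

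**Definition 1 (cf. [2, 5]).** *The conflict graph is* $C$-independent *if every feasible set $L$ has a subset $L'$ such that $|L'|\ge\gamma|L|$ and $\sum_{v\in L'}b_w(v)\le C$ for every $w\in V$.*

Here $\gamma>0$ is the constant hidden by $\Omega$-notation in [5], and we take $C\ge1$. All arguments remain valid if every channel has its own $C$-independent graph.

A *schedule* for $A$ consists of disjoint feasible sets $(L_\kappa)_{\kappa\in K}$ with $\kappa\in A_v$ for all $v\in L_\kappa$. Let $\mathrm{opt}(A)$ be the largest number of links in a schedule. The expected and the empirical optimum are

$$\mu=\mathbb E[\mathrm{opt}(A)]\qquad\text{and}\qquad\overline{|OPT|}=\frac1T\sum_{t=1}^T\mathrm{opt}(A^{(t)})\ .$$

The goal is to compare $\overline{|OPT|}$ with $W$, the average number of successful transmissions per slot.

### 2.2 No-Regret Learning

The utility $u_v(a_v,a_{-v})$ is $1$ for a successful transmission, $-1$ for a failed one, and $0$ for silence. For a channel $\kappa$, the value $u_v(\kappa,a_{-v})$ depends only on the interference from the other links. We use it whether or not $\kappa$ is available to $v$.

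**Definition 2 (cf. [5, 10]).** *For an ordering $\sigma$ of the actions, let $\sigma(S)$ be the first action of $\sigma$ that lies in $S$. The* ordering regret *of link $v$ in a sequence $a^{(1)},\dots,a^{(T)}$ is*

$$\max_\sigma\sum_{t=1}^T\mathbb E_{A_v}\Big[u_v\big(\sigma(A_v),a_{-v}^{(t)}\big)\Big]-\sum_{t=1}^Tu_v\big(a^{(t)}\big)\ .$$

As specified in [5, Section 2.2], the expectation is only over the availabilities of $v$, with the actions of the other links held fixed. An algorithm has the *no-ordering-regret property* if its ordering regret is at most $o(T)$.

## 3 Convergence with No-Ordering-Regret Learning

We prove the main theorem of [5] in the following explicit form. The resulting convergence time is given in Corollary 1.

**Theorem 1.** *Let the conflict graph be $C$-independent, let $c>0$, and set $\varepsilon=\frac{\min\{1,2\mu\}}{4n}$. If $T\ge\frac{3c\ln n}{p_{\min}}$, then the following holds with probability at least $1-n^{-c}$. Every sequence of length $T$ in which all links have ordering regret at most $\varepsilon T$ satisfies*

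$$\overline{|OPT|}\le\frac{16\,C}{\gamma}\cdot W\ .$$

We compare both sides with $\mu$. Lemma 1 does so for $W$ and holds for every sequence of actions. Lemma 2 does so for $\overline{|OPT|}$ and does not involve the actions at all.

Fix a sequence of actions. Let $q_{v,\kappa}$ be the fraction of slots in which $v$ transmits on channel $\kappa$, and let $Q=\sum_{v\in V}\sum_{\kappa\in K}q_{v,\kappa}$. Let $R$ be the sum of the ordering regrets of all links, divided by $T$. Define

$$g_v(\kappa)=\frac1T\sum_{t=1}^Tu_v\big(\kappa,a_{-v}^{(t)}\big)\qquad\text{and}\qquad H(A)=\sum_{v\in V}\max_{\kappa\in A_v}g_v(\kappa)\ .\tag{1}$$

Every summand of $H(A)$ is nonnegative because $g_v(0)=0$.

An ordering $\sigma$ earns link $v$ an average of $\mathbb E[g_v(\sigma(A_v))]$ per slot. Sorting the actions by decreasing $g_v$ attains the maximum in (1) for every $A_v$ at once. Hence, the best orderings together earn $\mathbb E[H(A)]$ per slot. The links actually earn $W-(Q-W)$, and $R$ is the difference. That is,

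$$\mathbb E[H(A)]+Q=2W+R\ .\tag{2}$$

**Lemma 1.** *Every sequence of actions satisfies*

$$\text{(a)}\quad 2W+R\ge\frac{\gamma\mu}{2C}\qquad\text{and}\qquad\text{(b)}\quad 2W+R\ge\min\Big\{\mu,\frac12\Big\}\ .$$

*Proof.* (a) A transmission that meets total interference $I\ge0$ fails only if $I>1$, so its utility is at least $1-2I$. Averaging over the slots gives $g_v(\kappa)\ge1-2\sum_wb_w(v)q_{w,\kappa}$ for every channel $\kappa$.

For any $A$, take an optimal schedule $(L_\kappa)$ and the subsets $L'_\kappa$ from Definition 1. They are disjoint, and $\kappa$ is available to every link in $L'_\kappa$. Thus,

$$H(A)\ \ge\ \sum_{\kappa\in K}\sum_{v\in L'_\kappa}g_v(\kappa)\ \ge\ \sum_{\kappa\in K}\Big(|L'_\kappa|-2\sum_{w\in V}q_{w,\kappa}\sum_{v\in L'_\kappa}b_w(v)\Big)\ \ge\ \gamma\,\mathrm{opt}(A)-2CQ\ .\tag{3}$$

Taking the expectation over $A$ yields $\gamma\mu\le\mathbb E[H(A)]+2CQ\le2C\,(\mathbb E[H(A)]+Q)$. Now apply (2).

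(b) For $Q\ge\frac12$ the claim is immediate from (2), so let $Q<\frac12$. At most a $Q$-fraction of the slots contain any transmission, and therefore $g_v(\kappa)\ge1-2Q>0$ for every channel $\kappa$. At least $\mathrm{opt}(A)$ links have a channel available, so $H(A)\ge(1-2Q)\,\mathrm{opt}(A)$. By (2),

$$2W+R\ge(1-2Q)\cdot\mu+2Q\cdot\tfrac12\ge\min\{\mu,\tfrac12\}\ .\qquad\square$$

**Lemma 2.** *We have $\mu\ge p_{\min}$ and $\Pr\big[\,\overline{|OPT|}\ge2\mu\,\big]\le e^{-p_{\min}T/3}$.*

*Proof.* Let $m\ge1$ be the largest value that $\mathrm{opt}(A)$ takes with positive probability, and fix a schedule with $m$ links for such an outcome. In a fresh draw, each of these links finds its assigned channel available with probability at least $p_{\min}$. Those that do still form a schedule, so $\mu\ge m\,p_{\min}$.

The Chernoff bound states that $\Pr[Y\ge2\,\mathbb EY]\le e^{-\mathbb EY/3}$ for a sum $Y$ of independent $[0,1]$-valued variables [7]. Apply it to $Y=\sum_t\mathrm{opt}(A^{(t)})/m$, whose mean is $T\mu/m\ge p_{\min}T$. $\square$

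*Proof (of Theorem 1).* The regret assumption and Lemma 1(b) give $R\le\varepsilon n=\frac12\min\{\mu,\frac12\}\le\frac12(2W+R)$, so $R\le2W$. Lemma 1(a) then gives $\gamma\mu\le8CW$. By Lemma 2, $\overline{|OPT|}\le2\mu$ with probability at least $1-n^{-c}$. $\square$

Part (b) serves only to absorb the regret term. Without it, we still get $\gamma\,\overline{|OPT|}\le8CW+4CR$ with the same probability, whatever the regret.

Every no-ordering-regret algorithm eventually meets the threshold of Theorem 1. By Lemma 2 we have $\varepsilon\ge p_{\min}/(4n)$. A regret bound $\rho\,T^{1-\alpha}$ with constant $\alpha>0$ therefore meets it after $(4\rho n/p_{\min})^{1/\alpha}$ slots, under any kind of feedback.

We spell this out for the full-information rate that [5] quotes from [10]. Write $r_t(\kappa)=u_v(\kappa,a_{-v}^{(t)})$ for the utility vector of link $v$ in slot $t$. Given the available set $S$, a *full-information algorithm* uses fresh private coins to draw its action from a distribution $\pi_t(\cdot\mid S)$ determined by $r_1,\dots,r_{t-1}$.

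**Corollary 1.** *Suppose all links use full-information algorithms whose expected ordering regret on every fixed sequence of utility vectors is at most $B=O(\sqrt{T\ln(k+1)})$. Then $\overline{|OPT|}\le\frac{16C}{\gamma}W$ holds with high probability for each $T\ge T_0$, where*

$$T_0=O\Big(\frac{\ln(nk)}{\varepsilon^2}+\frac{\ln n}{p_{\min}}\Big)=O\Big(\frac{n^2\ln(nk)}{p_{\min}^2}\Big)\ .$$

*Proof.* We use the usual passage from fixed to adaptive utilities (cf. [3, Chapter 4]). Fix $v$ and let $x_t=\mathbb E_{A_v}\big[\sum_\kappa\pi_t(\kappa\mid A_v)\,r_t(\kappa)\big]$. The assumption says that

$$\max_\sigma\sum_t\mathbb E_{A_v}\big[r_t(\sigma(A_v))\big]-\sum_tx_t\le B$$

for every sequence $r_1,\dots,r_T$, including the one that occurs. So the ordering regret of $v$ is at most $B+\sum_tD_t$, where $D_t=x_t-r_t(a_v^{(t)})$.

Condition on the slots before $t$ and on the actions of the other links in slot $t$. This fixes $\pi_t$ and $r_t$. By independence among links and slots, it does not change the distribution of $A_v^{(t)}$. Hence, the $D_t$ are martingale differences, each conditionally confined to an interval of length $2$. For such variables, the Azuma–Hoeffding inequality gives $\Pr[\sum_tD_t\ge s]\le e^{-s^2/(2T)}$ for all $s>0$ [7].

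With probability at least $1-n^{-c}$, all links thus have regret at most $B+\sqrt{2(c+1)T\ln n}$. For $T\ge T_0$ this is at most $\varepsilon T$, and Theorem 1 applies. The total failure probability is at most $2n^{-c}$, where $c$ is any constant. $\square$

For a concrete algorithm, choose $\kappa\in S$ with probability proportional to $\exp(\eta\sum_{\tau<t}r_\tau(\kappa))$. For each fixed $S$, this is the exponential-weights rule on $S$. With utilities in $[-1,1]$, its expected regret against the best action in $S$ is at most $\frac{\ln|S|}{\eta}+\frac{\eta T}2$ [3, Theorem 2.2]. Setting $\eta=\sqrt{2\ln(k+1)/T}$ and averaging over $S=A_v$, as in [12], gives $B=\sqrt{2T\ln(k+1)}$.

## 4 Lower Bounds

We close with two examples, neither of which is needed for the proof. The first shows that for $\mu\le\frac12$ the threshold $\varepsilon=\frac{\mu}{2n}$ is best possible up to a factor of $2$.

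**Theorem 2.** *For every $n$ and every $\mu\in(0,n]$, there is an instance with expected optimum $\mu$ and a sequence with $W=0$ in which every link has ordering regret $\frac\mu nT$.*

*Proof.* Take one channel and no interference. Make the channel available to each link independently with probability $\mu/n$, and let all links stay silent. The best ordering transmits whenever possible and earns $\mu/n$ per slot. $\square$

For $\mu<\frac14$, this sequence has regret below $\frac T{4n}$ and contains no transmission, although $\overline{|OPT|}$ tends to $\mu>0$. The threshold in [5, Lemma 2] therefore has to be lowered when the optimum is small. Since $\mu\ge p_{\min}$, this changes the convergence time only in its dependence on $p_{\min}$.

At zero regret, Lemma 1(a) reads $\mu\le\frac{4C}{\gamma}W$. The second example shows that the constant $4$ cannot be improved.

**Theorem 3.** *For every integer $d\ge1$ and every $\delta>0$, there is an instance with $\gamma=1$ and $C=(1+\delta)(d+1)$ and a sequence with ordering regret $0$ in which $\mu\ge4d\cdot W$.*

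*Proof.* There is one channel, which is always available. The links are $y_1$, $y_2$, and two groups $V_1,V_2$ of $d$ further links each. Set $b_{y_i}(v)=1+\delta$ for $v\in V_i\cup\{y_{3-i}\}$, and let all other weights be $0$. The outgoing weight of every link is at most $C$, so Definition 1 holds with $L'=L$.

Let $T$ be a multiple of $4$, and let the set of transmitting links cycle through the four subsets of $\{y_1,y_2\}$. Every link would fail in exactly half of the slots, so every ordering earns $0$. Every link also actually earns $0$, since each $y_i$ succeeds once and fails once per cycle and the others are silent. Thus all regrets are $0$, while $W=\frac12$ and $\mu\ge|V_1\cup V_2|=2d$. $\square$
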